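\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{Sample Size Thresholds for the Bayes Factor \\ of a Mixture of Independence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayes factor of Lin, Sturmfels and Xu compares an independence model
with its two-component mixture under uniform priors. We determine how many
samples it needs to recognize that an $n\times n$ table is independent,
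when the margins are within a constant factor of uniform. The answer has order
$n^2/\log n$, $\,n^{5/2}/(\log n)^{3/2}$ or $n^3/(\log n)^2$,
according as none, one or both of the margins are uniform. From sample size
$n^{1+\delta}$ up to this threshold it selects the wrong model. In the first case
we find the sharp constant. Reweighting the slices of the underlying zonotope
gives a criterion that works as soon as the sample size is much larger than $n$.
\end{abstract}

\section{Introduction}

A Bayes factor is expected to prefer the smaller of two nested models when the
smaller one is true. Lin, Sturmfels and Xu \cite{LSX} showed that the Bayes factor
between an independence model $\M$ and its mixture $\M^{(2)}$ can be computed
exactly, as a sum over the lattice points of a zonotope, and they proposed it for
model selection with small samples. We ask how large the sample must be before this
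number points to the right model.

For a table of fixed size, singular learning theory gives an expansion of the
log marginal likelihood in terms of the sample size \cite{RG,W,WW,YW}. Its remainder is
bounded as the sample grows, but is not controlled as the table grows.
We shall see that the remainder decides the comparison over a long range of sample sizes.

A first hint comes from the {\em $100$ Swiss Francs} table
$$
U=\begin{pmatrix} 4&2&2&2\\ 2&4&2&2\\ 2&2&4&2\\ 2&2&2&4\end{pmatrix}.
$$
Its Pearson statistic is $4.8$ on $9$ degrees of freedom, so it fits $\M$ better than
a typical sample from $\M$ does. Its mixture integral, evaluated exactly in
\cite[equation (3)]{LSX}, is about $9.5\cdot 10^{-52}$. Its independence integral is
$(3!\,10!^4/43!)^2\approx 3.0\cdot 10^{-52}$. The Bayes factor thus favors the mixture
by more than three to one.

For large tables this preference becomes overwhelming. Draw $N$ samples from an
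independent distribution on $n\times n$ cells whose marginal probabilities all have
order $1/n$. We prove that the odds in favor of the mixture tend to infinity from
$N=n^{1+\delta}$ up to the threshold below, and to zero beyond it.
\begin{center}
\begin{tabular}{lc}
\hline
Margins & Order of the threshold\\
\hline
neither is uniform & $n^2/\log n$\\
exactly one is uniform & $n^{5/2}/(\log n)^{3/2}$\\
both are uniform & $n^3/(\log n)^2$\\
\hline
\end{tabular}
\end{center}
Here a non-uniform margin is one whose $\chi^2$-distance from uniform stays bounded
away from zero; Theorem \ref{thm:main} also covers all intermediate cases.
For two fair dice with $n$ faces, even $n^{0.99}$ observations {\em per cell} lead to the
wrong answer.

The reason can be seen in the zonotope. Slice it according to the fraction $\e$ of the
sample that is assigned to the second component. Each slice contributes a likelihood
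ratio times a factor close to $e^{2n\e}$ that does not depend on the data. The mixture
wins unless the data can rule out a second component of weight about $(\log n)/n$.
Under the uniform prior such a component is uniform on average, so it is hardest to
rule out when the true margins are uniform too.

Section 2 fixes the setting and states the thresholds. In Section 3 we derive two exact
formulas for the Bayes factor. These are estimated in Section 4, one from below and
the other from above. Section 5 removes the factor $e^{2n\e}$, shows that the resulting
criterion needs only $N/n\to\infty$, and compares our results with earlier work.

\section{Large Tables and their Bayes Factors}

Let $\Delta$ be the simplex of distributions on $\{1,\ldots,n\}$, with Lebesgue
probability measure. Throughout, a prime marks the column version of an object defined
for rows. A sample $X=((i_1,j_1),\ldots,(i_N,j_N))$ has a {\em row word} $(i_s)$, a
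{\em column word} $(j_s)$, a table of counts $U$, and row and column sums
$R,R'\in\N^n$. The marginal likelihoods of $X$ under $\M$ and $\M^{(2)}$ are
\begin{align*}
I_1&=\int_{\Delta^2}\prod_{i,j}(\theta_i\theta'_j)^{U_{ij}}\,d\theta\, d\theta',\\
I_2&=\int_{[0,1]\times\Delta^4}\prod_{i,j}
\bigl((1-\sigma)\theta_i\theta'_j+\sigma\rho_i\rho'_j\bigr)^{U_{ij}}
\,d\sigma\, d\theta\, d\theta' d\rho\, d\rho'.
\end{align*}
We study $B=I_2/I_1$, the reciprocal of the ratio in \cite[\S 5]{LSX}.
Large values of $B$ favor the mixture.

Unless stated otherwise, the observations are drawn independently from a distribution
$(p_ip'_j)$ in $\M$. We fix $K\ge1$ and $\delta>0$ and assume
\begin{equation}\label{hyp}
1/K\le np_i,\;np'_j\le K\quad\hbox{for all $i,j$},\qquad N\ge n^{1+\delta}.
\end{equation}
Limits are taken as $n\to\infty$, uniformly in $p,p',N$, and {\em whp} means with
probability tending to one. The letters $c,C$, and the constants in $O(\cdot)$, stand
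for positive numbers that depend only on $K$ and may change from line to line.

We measure the distance of the margins from uniform by
$$
\chi=\sum_i\frac{(1/n-p_i)^2}{p_i},\qquad \chi'=\sum_j\frac{(1/n-p'_j)^2}{p'_j}.
$$
Both are less than $K$. After transposing we may assume $\chi\le\chi'$. With $1/0=\infty$, set
$$
\e_0=\frac{n}{N\chi\chi'},\quad \e_1=\Bigl(\frac{n}{N\chi'}\Bigr)^{2/3},\quad
\e_2=\Bigl(\frac nN\Bigr)^{1/2},\qquad \Lambda=n\cdot\min(\e_0,\e_1,\e_2).
$$

\begin{thm}\label{thm:main}
Under (\ref{hyp}), there are constants $c,C$ such that the following holds whp.

(a) If $\Lambda\ge C\log n$, then $\,c\Lambda\le\log B\le C\Lambda$.

(b) If $\Lambda\le c\log n$, then $\,B\le n^{-1/2}$.
\end{thm}

Each $\e_k$ is proportional to a power of $N$ with exponent between $-1$ and $-1/2$.
Solving $\Lambda=\log n$ therefore gives the threshold.

\begin{cor}
Let
$$
N^*=\min\Bigl\{\frac{n^2}{\chi\chi'\log n},\;\frac{n^{5/2}}{\chi'(\log n)^{3/2}},\;
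\frac{n^3}{(\log n)^2}\Bigr\}.
$$
Under (\ref{hyp}), $B\to\infty$ in probability if $N\le cN^*$, and $B\to0$ in
probability if $N\ge CN^*$.
\end{cor}

When neither margin is close to uniform, the transition can be located exactly.

\begin{thm}\label{thm:sharp}
Assume (\ref{hyp}), let $\chi$ be bounded away from zero, and suppose that
$N\chi\chi'(\log n)/n^2\to\lambda\in(0,\infty)$. Then
$$
\frac{\log B}{\log n}\;\longrightarrow\;\frac2\lambda-1\qquad\hbox{in probability.}
$$
The Bayes factor thus changes sides at $N=2n^2/(\chi\chi'\log n)$.
\end{thm}

\begin{example}
Call a die with an even number $n$ of faces {\em loaded} if half of the faces have
probability $1/(2n)$ and the others $3/(2n)$. Such a die has $\chi=1/3$. For two
independent loaded dice the threshold is $18n^2/\log n$. For one loaded die and one
fair die it has order $n^{5/2}/(\log n)^{3/2}$. For two fair dice and $N=n^2$ throws,
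$\log B$ has order $\sqrt n$. \qed
\end{example}

\begin{remark}
Some hypothesis on the margins is necessary. If $p$ and $p'$ are themselves drawn from
the uniform prior, then $\E B=1$. Such margins have entries of order $n^{-2}$.
Condition (\ref{hyp}) describes tables without very rare or very common categories. \qed
\end{remark}

\section{Slicing the Zonotope}

For $b\in\N^n$ write $b!=\prod b_i!$, and put $w_m=\binom{m+n-1}{n-1}$. This is the
number of {\em compositions} of $m$, that is, of vectors $b\in\N^n$ with sum $m$. For
each of them, $\int_\Delta\theta^b\,d\theta=b!/(m!\,w_m)$.

Expand the integrand of $I_2$ by choosing the set $S\subseteq\{1,\ldots,N\}$ of
observations that use the second component. Let $m=|S|$, and let $b,b'$ be the row and
column counts of these observations. Integrating term by term gives
$I_1=R!\,R'!/(N!\,w_N)^2$ and
\begin{equation}\label{subsets}
I_2=\frac1{N+1}\sum_{S}\binom Nm^{-1}\frac{b!\,b'!}{(m!\,w_m)^2}\cdot
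\frac{(R-b)!\,(R'-b')!}{((N-m)!\,w_{N-m})^2}.
\end{equation}
Collecting the terms with equal $(b,b')$ gives the zonotope sum of \cite[\S 3]{LSX}.
We collect whole slices of the zonotope, namely all terms with equal $m$.

Each slice describes a random experiment. Fix $R,R'$ and $m$. Choose an $m$-set $S$ and
two compositions $b,b'$ of $m$, uniformly and independently. Abort unless $b\le R$ and
$b'\le R'$. Otherwise choose a uniformly random row word with counts $b$ on $S$ and
$R-b$ off $S$, and independently a column word with counts $b'$ and $R'-b'$.
Let $Q_m(X)$ be the probability that this produces $X$. The measure $Q_m$ has mass at
most one. The measure $Q_0$ is the conditional law of the sample given its margins,
under every distribution in $\M$.

By (\ref{subsets}), the $m$th slice contributes $Q_m(X)/((N+1)w_{N-m}^2)$ to $I_2$,
whereas $I_1=Q_0(X)/w_N^2$. Complementing $S$ exchanges the slices $m$ and $N-m$.
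We have proved the following formula.

\begin{prop}\label{prop:slices}
The Bayes factor equals
$$
B=\frac1{N+1}\sum_{m=0}^N g_m^2\,\frac{Q_m(X)}{Q_0(X)},\qquad\hbox{where}\quad
g_m=\prod_{l=1}^{n-1}\frac{N+l}{N-m+l}.
$$
The summands for $m$ and $N-m$ are equal.
\end{prop}

If $\e=m/N\le1/2$, then $g_m^2\le(1-\e)^{-2n}\le e^{3n\e}$. For every event $T$ we obtain
\begin{equation}\label{firstmoment}
\E\,[\,B\,1_T\mid R,R'\,]\;\le\;\frac2{N+1}\sum_{m\le N/2}g_m^2\,Q_m(T).
\end{equation}

\begin{example}\label{ex:ones}
Let $U$ be the $2\times2$ table of ones. For $m=0,1,2$ the ratios $Q_m/Q_0$ are
$1,1,3/4$, so none of them is evidence for a mixture. But $g_m=1,\,5/4,\,5/3$, and
$B=\frac15(2+2\cdot\frac{25}{16}+\frac{25}{12})=\frac{173}{120}$. \qed
\end{example}

The factor $g_m^2$ has a continuous counterpart, which is a Jacobian. In $I_2$, replace
$\theta$ by the margin $r=(1-\sigma)\theta+\sigma\rho$, replace $\theta'$ by $r'$ in the
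same way, and put $\e=\sigma/(1-\sigma)$. Then $d\theta=(1+\e)^{n-1}dr$ and
$d\sigma=(1+\e)^{-2}d\e$, and the cell probabilities become
$r_ir'_j+\e(\rho_i-r_i)(\rho'_j-r'_j)$. Dividing by $I_1$ gives our second formula.

\begin{prop}\label{prop:integral}
Given the sample, let $r$ and $r'$ be independent Dirichlet vectors with parameters
$(R_i+1)$ and $(R'_j+1)$. Then
$B=\int_0^\infty(1+\e)^{2n-4}\,\E[F_\e\mid X]\,d\e$, where
$$
F_\e=\int_{\sigma\rho\le r,\;\sigma\rho'\le r'}\;\prod_{i,j}
\Bigl(1+\e\Bigl(\frac{\rho_i}{r_i}-1\Bigr)\Bigl(\frac{\rho'_j}{r'_j}-1\Bigr)\Bigr)^{U_{ij}}
d\rho\,d\rho'.
$$
\end{prop}

\section{Estimates}

We use the classical inequalities of Bernstein, Hoeffding and Azuma, and the matrix
Bernstein inequality \cite{Tropp}. Put $\gamma=\e_2\log n$. Since
$\e_2\le n^{-\delta/2}$, any positive power of $\e_2$ or $\gamma$ tends to zero even
after multiplication by a power of $\log n$.

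\subsection{A Small Component is Cheap}

To bound $B$ from below we need a lower bound on an averaged likelihood ratio whose
second moment is large. The next lemma provides one. It is a martingale version of the
quadratic replica coupling of Guerra and Toninelli \cite{GT}, which was applied to
Gaussian spiked matrices in \cite{EJ}.

\begin{lemma}\label{lem:mart}
Let $M\ge5$ and let $X_1,\ldots,X_N$ be independent and identically distributed. Let
$\pi$ be a probability measure on functions $f$ with $\E f(X_1)=0$ and $|f|\le1/(8M)$.
Write $A=A(f,\tilde f)=\E[f(X_1)\tilde f(X_1)]$ and
$$
Z_s=\int\prod_{l\le s}(1+f(X_l))\,d\pi,\qquad
\Psi=\log\iint e^{(M+1)NA_+}\,d\pi\,d\pi .
$$
For each $x>0$, with probability at least $1-2e^{-x}$,
$$-\log Z_N\;\le\;\frac{\Psi}{2M-8}+3Mx.$$
\end{lemma}

\begin{proof}
Let $\pi_s$ be the posterior after $s$ observations and $u_s=\int f\,d\pi_s$. Then
$Z_{s+1}/Z_s=1+u_s(X_{s+1})$. Given the past, $u_s(X_{s+1})$ has mean zero and variance
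$v_s=\iint A\,d\pi_s\,d\pi_s$. Put $V_s=\sum_{l<s}v_l$ and $\beta=\frac12+\frac1M$.
Taylor's theorem gives $(1+u)^{-1/M}\le1-u/M+\beta u^2/M$ for $|u|\le1/(8M)$. Hence
$Z_s^{-1/M}e^{-\beta V_s/M}$ is a supermartingale that starts at $1$. Moreover,
$$
Y_s=\iint\frac{e^{(M+1)NA_+}}{(1+A)^s}\prod_{l\le s}(1+f(X_l))(1+\tilde f(X_l))\,d\pi\,d\pi
$$
is a martingale that starts at $e^\Psi$. By the maximal inequality, with probability at
least $1-2e^{-x}$ we have, for all $s\le N$,
$$
-\log Z_s\le\beta V_N+Mx\qquad\hbox{and}\qquad \log Y_s\le\Psi+x .
$$
Since $(1+A)^s\le e^{NA_+}$, Jensen's inequality gives $Y_s\ge Z_s^2e^{MNv_s}$. Therefore
$MNv_s\le\Psi+(2M+1)x+2\beta V_N$. Averaging over $s<N$ yields
$(M-2\beta)V_N\le\Psi+(2M+1)x$. The claim follows because $\beta/(M-2\beta)\le1/(2M-8)$.
\end{proof}

Let $G$ be the set of $\rho\in\Delta$ with $\max n\rho_i\le3\log n$ and
$\sum(n\rho_i)^4\le25n$. A uniform point of $\Delta$ is a vector of independent standard
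exponentials divided by its sum, so the measure of $G$ tends to one. For $(\rho,\rho')$
uniform in $G\times G$, put
$$
\xi_i=\rho_i/p_i-1,\qquad\xi'_j=\rho'_j/p'_j-1,\qquad f(i,j)=\e\,\xi_i\xi'_j,
$$
and let $\pi$ be the law of $f$. We have $\sum p_i\xi_i=0$ and $0\le1+\xi_i\le h:=3K\log n$,
and likewise for $\xi'$. For two independent copies, $A=\e^2\alpha\alpha'$ with
$\alpha=\sum\rho_i\tilde\rho_i/p_i-1$.

\begin{lemma}\label{lem:overlap}
There is $c_0\in(0,1)$, depending only on $K$, such that
$$
\log\E\,e^{\tau(\alpha\alpha')_+}\le\tau\chi\chi'+C\tau^2\chi'^2/n+C
\qquad\hbox{for }\,0\le\tau\le c_0n.
$$
\end{lemma}

\begin{proof}
If $\rho$ is uniform on $\Delta$ and $\sum w_i^2\le Cn$, then
\begin{equation}\label{dirichlet}
\PP\Bigl(\,\Bigl|\sum w_i(\rho_i-1/n)\Bigr|\ge t\Bigr)\le
3\exp\bigl(-cn\min(t^2,\,t/\|w\|_\infty)\bigr).
\end{equation}
To see this, center $w$ and apply Bernstein's inequality to the exponentials. Their sum is
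below $n/2$ with probability at most $e^{-cn}$, and this is absorbed because we may assume
$t\le2\|w\|_\infty$. Conditioning on $G$ only changes the factor $3$. Now write
$$
\alpha-\chi=\sum_i\frac{\tilde\rho_i}{p_i}\Bigl(\rho_i-\frac1n\Bigr)
+\sum_i\frac1{np_i}\Bigl(\tilde\rho_i-\frac1n\Bigr).
$$
The second sum is bounded by $2K$, so by (\ref{dirichlet}) it exceeds $t/3$ in absolute
value with probability at most $Ce^{-cnt^2}$. In the first sum condition on $\tilde\rho$
and put $w_i=\tilde\rho_i/p_i$. On $G$ we have $\sum w_i^4\le Cn$ and $\sum\rho_i^2\le5/n$.
By Cauchy--Schwarz, the terms with $w_i>L$ contribute at most $C/L$. Choose $L=3C/t$ and
apply (\ref{dirichlet}) to the remaining terms. Thus $a=\alpha-\chi$ and $a'=\alpha'-\chi'$
have tails bounded by $Ce^{-4c_0nt^2}$ for a suitable $c_0$. They are independent, and
\begin{align*}
\tau(\alpha\alpha')_+&\le\tau\chi\chi'+\tau\chi'(|a|+|a'|)+\tfrac\tau2(a^2+a'^2)\\
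&\le\tau\chi\chi'+\frac{\tau^2\chi'^2}{2c_0n}+2c_0n(a^2+a'^2).
\end{align*}
The exponential of the last term has bounded expectation.
\end{proof}

It remains to pass from the true margins $p,p'$ to the posterior margins $r,r'$.

\begin{prop}\label{prop:lower}
Fix $M\ge5$. Suppose that $n\e\to\infty$, $\,\e\le2\min(\e_0,\e_1)$ and
$(M+1)N\e^2\le c_0n$. Then whp
$$
\log(nB)\;\ge\;n\e\Bigl(2-\frac{M+1}{2M-8}\cdot\frac{\e}{\e_0}
-CM\Bigl(\frac\e{\e_1}\Bigr)^3-o(1)\Bigr).
$$
\end{prop}

\begin{proof}
We have $\e\le\e_2$, so $|f|\le\e h^2\to0$. Apply the two lemmas with $\tau=(M+1)N\e^2$
and $x=\sqrt{n\e}$. Since $N\e^2\chi\chi'=n\e\cdot\e/\e_0$ and
$N^2\e^4\chi'^2/n=n\e(\e/\e_1)^3$, we get whp
\begin{equation}\label{Zbound}
-\log Z_N\le n\e\Bigl(\frac{M+1}{2M-8}\cdot\frac\e{\e_0}+CM\Bigl(\frac\e{\e_1}\Bigr)^3+o(1)\Bigr).
\end{equation}
We claim that $F_\e\ge e^{-o(n\e)}Z_N$ whp, jointly in $(X,r,r')$.

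Put $d_i=p_i/r_i-1$ and $\zeta_i=(1+\xi_i)d_i$, so that $\rho_i/r_i-1=\xi_i+\zeta_i$.
Let $\mathcal E$ be the event that $\|d\|_\infty,\|d'\|_\infty\le\gamma$ and
$$
\Bigl|\frac1n\sum d_i\Bigr|\le3\gamma^2+\frac\gamma{\sqrt n},\qquad
\|U-Np\,p'^{T}\|_{\rm op}\le\sqrt{N/n}\,\log n .
$$
This event holds whp. The bounds on $\|d\|_\infty,\|d'\|_\infty$ are Chernoff bounds for
binomial and gamma variables, and the last bound is the matrix Bernstein inequality. For
the middle one, use $d_i=1-r_i/p_i+d_i^2/(1+d_i)$ and the fact that $\sum r_i/(np_i)$ has
mean $1+O(n/N)$ and variance $O(1/N)$.

Consider the sums
$$
J=\sum_s\frac{\zeta_{i_s}\xi'_{j_s}}{1+f(i_s,j_s)},\qquad
J'=\sum_s\frac{\xi_{i_s}\zeta'_{j_s}}{1+f(i_s,j_s)}.
$$
Call $(\rho,\rho')\in G\times G$ {\em good} if $|J|,|J'|\le n\e^{1/4}$ and
$|\sum(\rho_i-1/n)d_i|\le\gamma\e^{1/4}$. Suppose that $\mathcal E$ holds and the pair is
good. As $p\cdot\zeta=\sum\rho_id_i$, we have
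$|p\cdot\zeta|\le\gamma(\e^{1/4}+3\gamma+n^{-1/2})$ and $|p'\cdot\zeta'|\le\gamma$.
Since $N\gamma^2=n\log^2n$, it follows that
$$
|\zeta^TU\zeta'|\le N\,|p\cdot\zeta|\,|p'\cdot\zeta'|+\sqrt{N/n}\,\log n\cdot nh^2\gamma^2=o(n).
$$
The logarithm of the ratio of the integrands of $F_\e$ and $Z_N$ is therefore
$$
\e\,(J+J'+\zeta^TU\zeta')+O(N\e^2h^4\gamma^2)=o(n\e).
$$
The pair also lies in the domain of $F_\e$, because $\sigma\rho_i\le\e hp_i\le r_i$ and
similarly for columns.

Let $Z^{\rm bad}$ be the part of $Z_N$ that comes from pairs that are not good. Then
$\E[Z^{\rm bad}1_{\mathcal E}]$ is the probability that $\mathcal E$ holds and the pair is
not good in the following experiment. Draw $(\rho,\rho')$ from $G\times G$, draw the sample
from $p_ip'_j(1+f(i,j))$, and draw $r,r'$ as before. The rows then have law $p$ whatever
$(\rho,\rho')$ is. Hence $d$ is independent of $\rho$, and by (\ref{dirichlet}) the third
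condition fails on $\mathcal E$ with probability at most $C\exp(-cn\sqrt\e)$.
Given $\rho,\rho',r$ and the row word, the columns $j_s$ are independent with laws
$p'_j(1+f(i_s,j))$. So the summands of $J$ are independent and have mean zero. They are
bounded by $2h^2\gamma$ when $\|d\|_\infty\le\gamma$. By Hoeffding's inequality, the
condition on $J$ fails on $\mathcal E$ with probability at most
$2\exp(-n\sqrt\e/(8h^4\log^2n))$. The same holds for $J'$.

Thus $\E[Z^{\rm bad}1_{\mathcal E}]\le\exp(-2n\e^{2/3})$ for large $n$. By Markov's
inequality and (\ref{Zbound}), whp $Z^{\rm bad}\le\exp(-n\e^{2/3})\le Z_N/2$. This proves
the claim.

These estimates hold uniformly when $\e$ is replaced by any $\bar\e\in[\e-1/n,\e]$. Draw
$\bar\e$ uniformly from this interval. By Fubini's theorem, whp the sample is such that our
lower bound on $F_{\bar\e}$ holds with conditional probability at least $1/2$. The interval
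has length $1/n$, and on it $(1+\bar\e)^{2n-4}=e^{(2-o(1))n\e}$. Now apply
Proposition \ref{prop:integral}.
\end{proof}

\subsection{Three Tests}

For the upper bound we use (\ref{firstmoment}), so we need events that are typical for
$Q_0$ and rare for $Q_m$. There is one for each of $\e_0,\e_1,\e_2$. From now on the
margins $R,R'$ are fixed and $\e$ denotes $m/N\le1/2$. In the experiment defining $Q_m$,
\begin{equation}\label{mean}
\E[\,U\mid S,b,b'\,]=\frac{RR'^T}N+\frac{(b-\e R)(b'-\e R')^T}{m(1-\e)}.
\end{equation}
The first test searches over all sign patterns for the second term.

\begin{lemma}\label{lem:cut}
There is an absolute constant $C_2$ with the following property. For arbitrary margins with
$N\ge n$ there is an event $T_2$ such that $Q_0(T_2)\to1$ and, for large $n$,
$\,Q_m(T_2)\le e^{-2n}$ whenever $C_2\e_2\le\e\le1/2$.
\end{lemma}

\begin{proof}
Let $T_2$ be the event that $x^T(U-RR'^T/N)y\le8\sqrt{nN}$ for all $x,y\in\{\pm1\}^n$.
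Given $S,b,b'$ and the row word, $x^TUy$ is a function of independent uniform permutations
of $S$ and its complement, and a transposition changes it by at most $4$. By Azuma's
inequality, it deviates from its mean by $t$ with probability at most $2e^{-t^2/(32N)}$.
A union bound gives $Q_0(T_2)\ge1-2\cdot4^ne^{-2n}$.

Let $a=1/70$. At most $(2am+n)^{n-1}/(n-1)!$ compositions satisfy $\|b-\e R\|_1\le am$.
Indeed, the unit cubes centered at their first $n-1$ coordinates lie in a cross-polytope
of radius $am+n/2$. On the other hand, $w_m\ge m^{n-1}/(n-1)!$. For $C_2\ge70$ we have
$n\le am$, so these compositions have probability at most $(3a)^{n-1}\le e^{-3(n-1)}$.
The same holds for $b'$. Outside these two events, take for $x,y$ the signs of $b-\e R$ and
$b'-\e R'$. By (\ref{mean}), the statistic has mean at least $a^2m$, which exceeds
$18\sqrt{nN}$ if $C_2$ is large. Then $T_2$ has conditional probability at most $2e^{-3n}$.
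\end{proof}

The other two tests use the fact that $b/m$ and $b'/m$ are uniform on average. Assume that
$\hat p=R/N$ satisfies $|\hat p_i/p_i-1|\le\gamma$ for all $i$, and likewise for $\hat p'$.
This holds whp. Fix $H\ge8$ and a small $\kappa>0$, and consider the ranges
\begin{align*}
\mathcal R_0&:\quad H^{-1}\max\bigl(\e_0,\tfrac{\log n}n\bigr)\le\e\le H\min(\e_1,\e_2),\\
\mathcal R_1&:\quad\max\bigl(H\e_1,\tfrac{\log n}{8n}\bigr)\le\e\le H\e_2 .
\end{align*}
If a range is empty, the corresponding event below is the whole sample space. We write
$\gtrsim$ for inequalities up to a factor that depends on $K$, $H$ and $\kappa$.

In both ranges $\e\to0$ and $N\le n^4$ for large $n$. In $\mathcal R_0$, the identity
$\e_1^3=\e_0^2\chi^2$ gives $\chi\gtrsim\sqrt\e$, and $N\e_0\ge n/K^2$ gives $m\gtrsim n$.
In $\mathcal R_1$ we have $\e_1\le\e_2$, and hence
\begin{equation}\label{range1}
\chi'\ge\sqrt{\e_2}\gtrsim\sqrt\e\qquad\hbox{and}\qquad
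m\chi'/n\ge\e_1^{-1/2}\ge n^{\delta/4}.
\end{equation}
So in both ranges $m\gtrsim n$ and $\chi'\gtrsim\sqrt\e\gtrsim\e_2$.

Call an event {\em negligible} if its probability is $o(\exp(-n\e^{2/3}))$. A uniform
composition of $m$ is a vector of independent geometric variables of mean $m/n$,
conditioned on an event of probability at least $(m+n+1)^{-2}\ge n^{-9}$. Suppose that
$\|w\|_\infty\le C$ and $\sum w_i^2\le Cn\nu$, where $\nu\gtrsim\sqrt\e$. Bernstein's
inequality for the geometric variables, whose exponent here is $\gtrsim n\nu$, shows that
\begin{equation}\label{comp}
\Bigl|\,\frac{w\cdot b}m-\frac1n\sum w_i\,\Bigr|\le\frac{\kappa\nu}2
\qquad\hbox{outside a negligible event.}
\end{equation}

We next choose test vectors. Put $\eta_i=1/(n\hat p_i)-1$, and use the norms of
$L^2(\hat p)$ for row vectors and $L^2(\hat p')$ for column vectors. Then
$\hat p\cdot\eta=0$, $\,\|\eta\|=\sqrt\chi+O(\gamma)$, and
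$\langle w,\eta\rangle=\frac1n\sum w_i-\hat p\cdot w$. The same holds for $\eta'$. Since
$\gamma^2=o(\e_2)$, we have $\|\eta'\|^2\sim\chi'$ in both ranges, and $\|\eta\|^2\sim\chi$
in $\mathcal R_0$.

Delete the $\lceil\kappa n\rceil$ rows with the smallest values of $\hat p_i\eta_i^2$. Let
$\I$ be the set of remaining rows and put $x=\eta\,1_\I$. In $\eta'$, replace the entries
of absolute value below $\kappa\sqrt{\chi'}$ by zero, and round the others towards zero to
signed powers of $1+\kappa$. Subtract the $\hat p'$-mean and call the result $y$. Then
$\|y-\eta'\|\le2\kappa\sqrt{\chi'}$, so $v:=\|y\|^2=(1+O(\kappa))\chi'$. The entries of $x$
and $y$ are bounded by $C$. The vector $y$ takes at most $D=C_\kappa\log(2K/\chi')$
distinct values, where $C_\kappa$ depends only on $K$ and $\kappa$.

By (\ref{comp}), outside a negligible event we have
\begin{equation}\label{reg1}
\sum_{i\notin\I}b_i\ge\frac{\kappa m}2,\qquad
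\bar y:=\frac{y\cdot b'}m=(1+O(\kappa))\chi',\qquad\sum y_j^2b'_j\le Cm\chi',
\end{equation}
and in $\mathcal R_0$ also
\begin{equation}\label{reg2}
x\cdot(b-\e R)=(1+O(\kappa))\,m\chi,\qquad\sum x_i^2b_i\le Cm\chi .
\end{equation}
Both tests depend only on the sums $V_i=\sum_jU_{ij}y_j$ for $i\in\I$. Deleting rows and
rounding allow us to treat these sums as independent, by an elementary comparison in the
spirit of \cite{DF}.

\begin{lemma}\label{lem:urn}
Draw $k<L$ balls from an urn with $L$ balls of at most $D$ colors. The probability of any
sequence of colors without replacement is at most $(1-k/L)^{-D}$ times its probability with
replacement.
\end{lemma}

\begin{proof}
Suppose that color $d$ has $L_d$ balls and is drawn $k_d\le L_d$ times. The logarithm of
the ratio of the two probabilities is
$$\sum_d\sum_{l<k_d}\log(1-l/L_d)-\sum_{l<k}\log(1-l/L).$$
The function $\phi(u)=\int_0^u\log(1-t)\,dt$ is concave and decreasing. So the first sum is
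at most $\sum_dL_d\,\phi((k_d-1)_+/L_d)\le L\phi((k-D)_+/L)$, and the second is at least
$L\phi(k/L)$. The difference is at most $-D\log(1-k/L)$.
\end{proof}

Condition on $S$, on the row word, and on $b\le R$ and $b'\le R'$ satisfying (\ref{reg1}).
The values $y_{j_s}$ with $i_s\in\I$ are drawn without replacement from two urns, one for
$S$ and one for its complement. A fraction at least $c\kappa$ of each urn remains undrawn.
By Lemma \ref{lem:urn}, we may draw with replacement at the cost of multiplying
probabilities by
$$\Gamma=(c\kappa)^{-2D}.$$
This also applies to $Q_0$, which has a single urn. Since $\chi'\ge1/n$ for large $n$, the
factor $\Gamma$ is at most a power of $n$ whose exponent depends only on $K$ and $\kappa$.
It is bounded if $\chi'$ is bounded away from zero.

The two urns have means $\bar y$ and $-\e\bar y/(1-\e)$. By (\ref{reg1}), their variances
are $O(v)$ and $(1+O(\e))v$. With replacement, the $V_i$ are therefore independent, and
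\begin{equation}\label{moments}
\mu_i:=\E V_i=\frac{\bar y\,(b_i-\e R_i)}{1-\e},\qquad
{\rm Var}\,V_i=v\bigl(R_i+O(b_i+\e R_i)\bigr).
\end{equation}

\begin{lemma}\label{lem:linear}
There is an event $T_0$ with $Q_0(T_0)\to1$ such that, for large $n$ and $\e\in\mathcal R_0$,
$$
Q_m(T_0)\le\Gamma\exp\Bigl(-(1-C\kappa)\frac{n\e^2}{2\e_0}\Bigr)+\exp(-n\e^{2/3}).
$$
\end{lemma}

\begin{proof}
Let $T_0$ be the event $\sum x_iV_i\le(\log n)^{1/4}\sqrt{N\chi\chi'}$. Under $Q_0$ this
linear permutation statistic has mean zero and variance at most
$N^2\|x\|^2v/(N-1)\le CN\chi\chi'$. Hence $Q_0(T_0)\to1$.

Under $Q_m$, assume (\ref{reg1}) and (\ref{reg2}) and draw with replacement. The statistic
is then a sum of independent terms bounded by $C$. By (\ref{moments}), it has mean
$(1+O(\kappa))m\chi\chi'$ and variance at most $(1+C\kappa)N\chi\chi'$. We have
$$\frac{(m\chi\chi')^2}{N\chi\chi'}=\frac{n\e^2}{\e_0}\ge\frac{\log n}{H^2},$$
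so the threshold in $T_0$ is of smaller order than the mean. The mean is in turn of smaller
order than $N\chi\chi'$. Bernstein's inequality gives the stated exponent.
\end{proof}

\begin{lemma}\label{lem:quadratic}
Fix a small $\kappa$, and then a sufficiently large $H$, both depending only on $K$. There is
an event $T_1$ with $Q_0(T_1)\to1$ such that $Q_m(T_1)\le e^{-4n\e}$ for large $n$ and
$\e\in\mathcal R_1$.
\end{lemma}

\begin{proof}
Put $\ell=Nv/n$, which is at least $cn^{\delta/4}$ by (\ref{range1}). With replacement,
$W_i=V_i-\mu_i$ is a sum of bounded independent centered terms with total variance at most
$C\ell$. Hence $\E W_i^4\le C\ell^2$. Let $T_1$ be the event
$$\sum_{i\in\I}(V_i^2-vR_i)\le C_1\ell\sqrt{n\log n}.$$
For $m=0$ and with replacement, $\E V_i^2=vR_i$ and
$\PP(V_i^2>\ell\log^2n)\le2e^{-c\log^2n}$. Truncate $V_i^2$ at this level and apply
Bernstein's inequality. It shows that $T_1$ fails with probability at most $2n^{-cC_1^2}$ for
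large $n$. As $\Gamma\le n^C$, we can fix $C_1$, independently of $H$, so that $Q_0(T_1)\to1$.

Now let $\e\in\mathcal R_1$, so that $m/n\to\infty$. A geometric variable of mean $m/n$ has
atoms of mass at most $n/m$. It therefore falls within $m/(20n)$ of a given number with
probability at most $1/8$. Outside a negligible event, at least half of the rows in $\I$
thus have $|b_i-\e R_i|\ge m/(20n)$. Assume this and (\ref{reg1}). Then
$\Sigma:=\sum_{i\in\I}\mu_i^2\ge c\chi'^2m^2/n$, which gives
\begin{equation}\label{signal}
\frac{\Sigma^2}{n\ell^2}\ge c\,n\e\Bigl(\frac\e{\e_1}\Bigr)^3\ge cH^3n\e,\qquad
\frac\Sigma\ell\ge c\,n\e\cdot\frac{m\chi'}n .
\end{equation}
Since $n\e\ge\frac18\log n$, the threshold in $T_1$ is below $\Sigma/4$ for large $H$.
Also $mv=o(\Sigma)$ by (\ref{range1}). Drawing with replacement, we get from (\ref{moments})
$$
\sum_{i\in\I}(V_i^2-vR_i)=(1+o(1))\Sigma+\sum_{i\in\I}2\mu_iW_i+\sum_{i\in\I}(W_i^2-\E W_i^2).
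$$
On $T_1$, one of the last two sums is at most $-\Sigma/4$. The first has variance at most
$C\ell\Sigma$, and each draw contributes at most $C\max|\mu_i|\le C\ell$ to it. By
Bernstein's inequality, it is that small with probability at most $\exp(-c\Sigma/\ell)$.
For the second, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives the bound
$\exp(-\Sigma^2/(32\sum\E W_i^4))\le\exp(-c\Sigma^2/(n\ell^2))$. The lemma follows from
(\ref{signal}) and (\ref{range1}), because $\Gamma\le n^C\le e^{8Cn\e}$.
\end{proof}

\subsection{Locating the Threshold}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:lower} with $M=5$ and $\e=c_1\Lambda/n$ for a small constant
$c_1$. When $\Lambda\to\infty$, it gives $\log(nB)\ge c_1\Lambda$ whp. This proves the
lower bound in (a) once $\Lambda\ge(2/c_1)\log n$.

For the upper bounds, fix $\kappa$ so small that $C\kappa\le1/2$ in Lemma \ref{lem:linear},
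and then fix a large $H\ge C_2$. Put
$$T=T_0\cap T_1\cap T_2,\qquad\e^\dagger=\max\Bigl(\frac{H\Lambda}n,\frac{\log n}{8n}\Bigr).$$
The event $T$ holds whp. We claim that
\begin{equation}\label{tail}
Q_m(T)\le e^{-4n\e}\qquad\hbox{for }\,\e^\dagger\le\e\le1/2 .
\end{equation}
If $\e\ge H\e_2$, use Lemma \ref{lem:cut}. If $H\e_1\le\e<H\e_2$, use
Lemma \ref{lem:quadratic}. In the remaining case $\e\ge H\e_0$ and $\e\in\mathcal R_0$.
Lemma \ref{lem:linear} then gives the bound $\Gamma e^{-Hn\e/4}+\exp(-n\e^{2/3})$, which
suffices for large $H$.

From (\ref{firstmoment}), (\ref{tail}) and $g_m^2\le e^{3n\e}$ we obtain
$$
\E\,[\,B\,1_T\mid R,R'\,]\le4\e^\dagger e^{3n\e^\dagger}+\frac2{N+1}\sum_{m\ge1}e^{-nm/N}
\le4\e^\dagger e^{3n\e^\dagger}+\frac2n .
$$
If $\Lambda\le(\log n)/(8H)$, this is $O(n^{-5/8}\log n)$, and Markov's inequality gives (b).
If $\Lambda\ge\log n$, it gives $\log B\le(3H+1)\Lambda$ whp.
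\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Here $n\e_0\sim(\log n)/\lambda$, while $\e_0/\e_1$ and $\e_0/\e_2$ tend to zero. We must
show that $\log(nB)/(n\e_0)\to2$. Proposition \ref{prop:lower} with $\e=2\e_0$ gives the lower
bound $4-2(M+1)/(M-4)-o(1)$, and $M$ is arbitrary.

For the upper bound keep $T$ and $\e^\dagger$ from the previous proof. Now $\e^\dagger$ is
at most a constant times $\e_0$. Apply Lemma \ref{lem:linear} a second time, with an
arbitrarily small $\kappa$ and with $H$ so large that $\mathcal R_0$ contains
$[\kappa\e_0,\e^\dagger]$, and intersect $T$ with the new event. The factor $\Gamma$ is bounded,
and $g_m^2\le e^{2n\e+o(1)}$ for $\e\le\e^\dagger$. The maximum of
$2\e-(1-C\kappa)\e^2/(2\e_0)$ is $2\e_0/(1-C\kappa)$. For $\e<\kappa\e_0$ we simply use
$Q_m(T)\le1$. Together with (\ref{tail}), this shows that, for large $n$,
$$\E\,[\,B\,1_T\mid R,R'\,]\le4\e^\dagger e^{(2+C\kappa)n\e_0}+2/n .$$
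Since $\e^\dagger=n^{-1+o(1)}$, Markov's inequality completes the proof.
\end{proof}

\section{Back to Model Selection}

Proposition \ref{prop:slices} suggests a repair. The ratios $Q_m/Q_0$ have expectation at most
one under independence, so the bias comes from the weights $g_m^2$. We drop them and define
$$
B^\circ=\frac1{\lfloor N/2\rfloor+1}\sum_{m\le N/2}\frac{Q_m(X)}{Q_0(X)} .
$$
This is again a rational number. It is a sum over half of the same zonotope, with each slice
multiplied by an explicit constant, so the algorithms of \cite[\S 4]{LSX} compute it. In
Example \ref{ex:ones} we get $B^\circ=11/12$. The next result does not assume (\ref{hyp}).

\begin{thm}
For all $n,N$ and every distribution in $\M$ we have $\E B^\circ\le1$. Suppose moreover that
$n\to\infty$ and $N/n\to\infty$.

(a) If the true distribution lies in $\M$, then $B^\circ\to0$ in probability.

(b) If the true distribution $P$ lies in $\M^{(2)}$, has margins $p,p'$, and satisfies
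$\sum_{i,j}(P_{ij}p_ip'_j)^{1/2}\le e^{-a}$ for a fixed $a>0$, then $B^\circ\ge e^{aN/2}$ whp.
\end{thm}

\begin{proof}
The first claim holds because each $Q_m$ has mass at most one. By Lemma \ref{lem:cut},
$\E[B^\circ1_{T_2}]\le2C_2\e_2+2/N+e^{-2n}$, which gives (a).

For (b), put $L=\prod_sP_{i_sj_s}$ and $L_0=\prod_sp_{i_s}p'_{j_s}$. Since
$\E\sqrt{L_0/L}\le e^{-aN}$, we have $L\ge e^{aN}L_0$ whp. The integral $I_1$ is the product
of a probability of the row word and a probability of the column word. Markov's inequality for
each of the two likelihood ratios gives $I_1\le n^2L_0$ whp. Shrink the parameter space of
$\M^{(2)}$ by a factor $\kappa$ towards a preimage of $P$. The resulting set has measure
$\kappa^{4n-3}$, and on it the cell probabilities are at least $(1-\kappa)^3P_{ij}$. Thus
$I_2\ge\kappa^{4n-3}(1-\kappa)^{3N}L$. For a small fixed $\kappa$ we conclude that
$B\ge e^{2aN/3}$ whp. Finally, $B\le2\cdot4^nB^\circ$ by Proposition \ref{prop:slices}.
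\end{proof}

Conditioning on the margins goes back to Fisher's exact test. It was used for Bayes factors
against the saturated model by G\^unel and Dickey \cite{GD}, and for e-values in \cite{WAG}.
What is specific to the mixture is that $B$ already consists of such conditional likelihood
ratios, with exponentially large weights.

Several other phenomena should be distinguished from ours. Rousseau and Mengersen \cite{RM}
show that, in fixed dimension and under suitable priors, a superfluous component is emptied.
In our proofs too, only components of vanishing weight are used, yet they are enough to
reverse the Bayes factor. Miller and Harrison \cite{MH} and Cai, Campbell and Broderick
\cite{CCB} prove inconsistency for the number of components. There the cause is an infinite
mixture or a misspecified model, whereas here the mixture is finite and $\M$ is correct. Bayes
factors in growing dimension were analyzed for normal linear models in \cite{BGM,MGC}. The
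closest work on mixtures that we know is that of Chandra, Canale and Dunson \cite{CCD}. They
fix the sample size, let the dimension tend to infinity, and find degenerate posterior
partitions for Gaussian mixtures. We are not aware of an earlier determination of the sample
size at which such a failure ends for a mixture model.

We have not found the sharp constants for the thresholds of order $n^{5/2}/(\log n)^{3/2}$ and
$n^3/(\log n)^2$. For two uniform margins, Proposition \ref{prop:integral} suggests that the
constant is governed by the detection threshold for a rank one matrix in Gaussian noise, with
centered exponential factors. Thresholds of this kind are studied for bounded factors by
El Alaoui and Jordan \cite{EJ}.

\end{document}
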